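# A PROJECTION METHOD WITH SUPERLINEARLY CONVERGENT RESIDUALS FOR $C^\infty$ VARIATIONAL INEQUALITIES WITH A MINTY SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a projection algorithm for variational inequalities on a closed convex subset of $\Re^n$. It uses only values of the underlying function and no constants of the problem. If the function is continuous and a Minty solution exists, the iterates converge to a solution. If the function is also infinitely differentiable near the limit, the residual converges R-superlinearly in the number of function evaluations. No monotonicity, nonsingularity, or error bound is required. Thus, in fixed dimension, a residual of size $t$ costs $o(\log(1/t))$ evaluations, against $O(\log(1/t))$ for cutting-plane methods. For functions of class $C^s$, $s\ge2$, the algorithm asymptotically gains at least a dimension-dependent multiple of $s^{1/2^{n-1}}$ bits of residual accuracy per evaluation. Among deterministic methods based on function values, this is optimal up to a factor $\log s$ and constants depending on $n$. The results assume exact arithmetic and do not count auxiliary computations with polyhedra.

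**Key words.** variational inequalities, projection methods, Minty condition, superlinear convergence, oracle complexity

**AMS subject classifications.** 90C33, 65K15, 90C60

## 1. Introduction.

Let $C\subset\Re^n$ be closed and convex, and let $F:\Re^n\to\Re^n$ be continuous. The variational inequality problem VI$(F,C)$ asks for a point $x^*$ with

$$x^*\in C,\qquad \langle F(x^*),x-x^*\rangle\ge0\quad\text{for all } x\in C. \tag{1.1}$$

Its solution set $S$ is the zero set of the residual $r(x):=x-P_C[x-F(x)]$, where $P_C$ is the Euclidean projection onto $C$. A point $x^*\in C$ is a *Minty solution* if

$$\langle F(x),x-x^*\rangle\ge0\quad\text{for all } x\in C. \tag{1.2}$$

The Minty solutions form a closed convex subset $S_D$ of $S$. Our standing assumption is that $S_D\ne\emptyset$. It holds, for instance, for every solvable pseudomonotone problem.

Building on a linesearch of Iusem and Svaiter [7], Solodov and Svaiter [14] gave a hyperplane projection method and proved that it converges to a solution whenever $S=S_D\neq\emptyset$. Their theorem provides no rate, and the method can be slow even for polynomial data. For $C=\Re$ and $F(x)=x^3$ it reduces near the origin to $x^{i+1}=x^i-(x^i)^3$, so the residual is of order $i^{-3/2}$. Ye and He [16], and later Burachik and Díaz Millán [4], obtained convergence of the whole sequence assuming only $S_D\neq\emptyset$, by retaining all the separating halfspaces.

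Three kinds of rate estimates are relevant here. Under the Minty condition, methods using higher derivatives have dimension-free bounds that are polynomial in $1/t$, where $t$ is the tolerance [8]. In fixed dimension, Anagnostides, Farina, Sandholm, and Zhang [1] showed that an ellipsoid method with extragradient cuts needs only $O(\log(1/t))$ evaluations when $F$ is Lipschitz continuous, $C$ is compact, and $S_D\ne\emptyset$. Soleymani, Farina, and Jaillet [12] proved a bound of order $n\log(1/t)$ for resolvent evaluations. These bounds correspond to linear convergence. Finally, Newton-type versions of the hyperplane method converge superlinearly for monotone problems, under nonsingularity conditions [13, 15] or a local error bound [17].

We show that superlinear convergence of the residual needs no regularity condition of this kind. Let $x[N]$ be the latest iterate that a method has produced after $N$ evaluations of $F$, and put

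$$\varrho:=\limsup_{N\to\infty}\|r(x[N])\|^{1/N},\qquad \alpha:=1/2^{\,n-1}.$$

Our algorithm converges to a solution for every continuous $F$ with $S_D\ne\emptyset$ (Theorem 2.1). The main result, Theorem 2.2, states that then

$$\varrho=0\ \text{ if $F$ is $C^\infty$ near the limit},\qquad \varrho\le2^{-a_ns^\alpha}\ \text{ if } F\in C^s,\ s\ge2,$$

where $a_n>0$ depends only on $n$. The set $C$ is arbitrary, the solutions need not be isolated, and $F$ may vanish to infinite order in some directions. Theorem 3.1 shows that every deterministic method using values of $F$ has $\varrho\ge2^{-b_ns^\alpha\log s}$ on some $C^s$ problem satisfying the assumptions of [14]. Hence the exponent $\alpha$ is exact in every dimension, and no finite order of smoothness guarantees superlinear convergence.

To our knowledge, these rate results are new, and the superlinear rate is new even for gradients of convex functions. They concern the residual. For the distance to a solution, bisection is already nearly optimal on $C^\infty$ equations in one variable [11].

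The geometric idea is as follows. Each cut reduces the volume of a polytope that localizes the search, so the polytope soon becomes thin in some direction. Its slices along the thin directions are then very small, and on such a slice an interpolating polynomial predicts $F$ very accurately. Separating halfspaces computed from this polynomial remove the entire slice without further evaluations. Removing central slices makes the polytope thin in one more direction. Each additional thin direction makes interpolation more expensive. We compensate by asking less thinness of the next direction and using a higher degree along it. The costs balance when the degree is roughly squared from one direction to the next, which explains $\alpha$.

Several ingredients are borrowed. The safeguarding step combines the linesearch of [7, 14] with the accumulation of halfspaces from [16, 4], and Theorem 2.1 by itself is of the same kind as the results there. Extragradient cuts were combined with a volume argument in [1]. Projecting out thin directions and working over the centroid of the projection comes from [9, 2]. Interpolation models are standard in derivative-free optimization [5]. What we add is the hierarchy of widths and degrees, and the lower bound showing that its exponent cannot be improved.

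## 2. The algorithm and its convergence.

Logarithms are to base 2, and $E:=[-1,1]^n$. The width of a compact set $\Omega$ along a unit vector $v$ is $\max_{x,y\in\Omega}\langle v,x-y\rangle$. For $z\in C$ and $p\in\Re^n$ define

$$H(z):=\{x\mid\langle F(z),x-z\rangle\le0\},\qquad \Gamma(p):=\{x\mid\langle p-P_C[p],x-P_C[p]\rangle\le0\}.$$

Both sets contain $S_D$. The algorithm maintains a polyhedron $K$ that is an intersection of such sets, so $S_D\subset K$ at all times.

For positive integers $L$ and $d$ with $d^{2^n}\le L$, put

$$\varepsilon:=2^{-L},\qquad d_j:=d^{2^{j-1}},\qquad \tau_j:=\varepsilon^{2/d_j},\qquad \kappa:=2\sqrt n\,4^{-\sqrt L}.$$

Then $d_n\le\sqrt L$, and

$$d_1\cdots d_m=\frac{d_{m+1}}d,\qquad d_{n+1}\le L,\qquad \varepsilon^2\le\tau_1\le\dots\le\tau_n\le\frac{\kappa}{2\sqrt n}. \tag{2.1}$$

We begin with the search procedure. Here $x^0$ is the starting point of the algorithm.

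PROCEDURE 2.1. *Given $K$, $L$, and $d$, set $y=P_K[x^0]$, $\Omega=K\cap\big(y+(d\sqrt n)^{-1}E\big)$, and $m=0$.*

*Step 1 (thin directions).* If $\Omega=\emptyset$, go to Step 4. Let $W$ be the orthogonal complement of $v^1,\dots,v^m$. If $m<n$ and $\Omega$ has width at most $\tau_{m+1}$ along some unit vector $v\in W$, set $v^{m+1}=v$, increase $m$ by one, and repeat Step 1.

*Step 2 (model).* Let $\bar w$ be the centroid of $P_W[\Omega]$ in $W$, with $\bar w=0$ if $m=n$. Define the slice
$$Z:=\{x\in\Omega\mid P_W[x]=\bar w\}.$$
Choose $b\in Z$ and, for this step only, extend $v^1,\dots,v^m$ to an orthonormal basis. Put $(k_j,h_j)=(2d_j,\tau_j)$ for $j\le m$ and $(k_j,h_j)=(2,\varepsilon^2)$ for $j>m$. In the box
$$Q:=\Big\{b+\sum_jt_jv^j\ \Big|\ |t_j|\le3h_j\Big\},$$
evaluate $F$ on the product grid with $k_j$ equally spaced nodes in coordinate $j$. Let $G$ be the interpolating polynomial map of degree less than $k_j$ in each $t_j$.

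*Step 3 (cuts).* Keep $\bar w$ fixed, so that $Z$ shrinks with $\Omega$. While $Z\neq\emptyset$, but at most $12nL$ times, do the following. Let $q$ be the centroid of $Z+\varepsilon^5E$, and choose $p\in Z$ with $q\in p+\varepsilon^5E$. Compute
$$u=P_C[p],\qquad g=u-P_C[u-G(u)].$$
Intersect $\Omega$ with the set given by the first applicable case.

- (a) If $\|p-u\|>\varepsilon^4$, use $\Gamma(p)$.
- (b) If $\|g\|\le\varepsilon$, record $p$ as a *candidate* and use $\{x\mid\langle\nu,x-p\rangle\le-\kappa\}$, where $\nu$ is a unit vector with $\langle\nu,p-x^0\rangle=\|p-x^0\|$.
- (c) Otherwise put $z=u-\varepsilon^2g/\|g\|$ and use $\{x\mid\langle G(z),x-z\rangle\le\varepsilon^3/2\}$.

If $Z$ is still nonempty, report failure and exit with $K$ unchanged. Otherwise go to Step 1.

*Step 4 (verification).* Select at most $n+1$ cuts of type (c) such that $\Omega$ remains empty when the other cuts of type (c) are dropped. Intersect $K$ with all cuts of type (a), and with $H(z)$ for the points $z$ of the selected cuts. If there is no candidate, report failure. Otherwise let $p$ be a candidate nearest to $x^0$. Return $p$ if, for the updated $K$,

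$$\|r(P_C[p])\|\le2\varepsilon,\qquad \|p-x^0\|\le\operatorname{dist}(x^0,K)+\kappa, \tag{2.2}$$

and report failure if not. The updated $K$ is kept in every case.

The selection in Step 4 is possible by Helly's theorem. In case (c), the point $z$ lies between $u\in C$ and $u-g\in C$, so $z\in C$. Cuts computed from the model never enter $K$.

ALGORITHM 2.1. *Fix $x^0\in C$ and $\gamma,\sigma\in(0,1)$, and set $K=\Re^n$. Iteration $i=0,1,\dots$ proceeds as follows.*

*Put $L=2^i$. Call Procedure 2.1 for the numbers $d\in\{1,2,4,\dots\}$ with $d^{2^n}\le L$, in decreasing order, until a call returns a point $p^i$. Then set $x^{i+1}=P_C[p^i]$.*

*If all calls fail, set $p^i=P_K[x^0]$ and $x^{i+1}=P_C[p^i]$. Stop if $r(x^{i+1})=0$. If not, let $\eta_i$ be the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ with*

$$\langle F(x^{i+1}-\eta\, r(x^{i+1})),r(x^{i+1})\rangle\ge\sigma\|r(x^{i+1})\|^2, \tag{2.3}$$

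*put $z^i=x^{i+1}-\eta_ir(x^{i+1})$, and replace $K$ by $K\cap\Gamma(p^i)\cap H(z^i)$.*

We need three standard facts. The third follows from Grünbaum's inequality [6], since $1-1/e<2/3$.

LEMMA 2.1.

1. *If $B$ is nonempty, closed, and convex, then $P_B$ is nonexpansive, and $\|p-P_B[x]\|^2\le\|p-x\|^2-\|P_B[x]-x\|^2$ for all $p\in B$ and $x\in\Re^n$.*
2. *If $u\in C$, $f\in\Re^n$, and $g=u-P_C[u-f]$, then $\langle f,g\rangle\ge\|g\|^2$.*
3. *A closed convex subset of a convex body that misses the centroid of the body has at most $2/3$ of its volume.*

By item 2 and the continuity of $F$, the linesearch (2.3) is finite. The next lemma bounds the cost of a call, whether or not the models are accurate.

LEMMA 2.2. *There is a constant $c_n$, depending only on $n$, such that every call of Procedure 2.1 ends after at most $c_nL/d$ evaluations of $F$ and $c_nL^2/d$ projections onto $C$.*

*Proof.* Let $J_m$ be the number of times Step 2 is executed with a given value of $m$. Suppose first that $m<n$, and write $k=n-m$ and $\tau=\tau_{m+1}$. At each such execution, $P_W[\Omega]$ has width greater than $\tau$ along every unit vector of $W$. It therefore contains a point at distance at least $\tau/2$ from any proper affine subspace of $W$. Choosing vertices one after another, we find in it a simplex of $k$-dimensional volume at least
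$$(\tau/2)^k/k!\ge(\tau/(2n))^k.$$

On the other hand, $P_W[\Omega]$ lies in a ball of radius 1, so its volume is at most $2^k$. Whenever the procedure returns from Step 3 to Step 1, the centroid $\bar w$ has been removed from $P_W[\Omega]$. If $J_m\ge1$, Lemma 2.1(3) thus gives $(\tau/(2n))^k\le(2/3)^{J_m-1}2^k$, and so

$$J_m\le1+2n\log(4n/\tau)=1+2n\log(4n)+4nL/d_{m+1}.$$

For $m=n$ we have $Z=\Omega$, so $J_n\le1$. Since $d_{m+1}\le L$, it follows that $J_m\le c\,L/d_{m+1}$ for $0\le m\le n$, with $c$ depending only on $n$.

By (2.1), one execution of Step 2 uses $2^nd_1\cdots d_m=2^nd_{m+1}/d$ evaluations. Each value of $m$ therefore accounts for at most $2^ncL/d$ evaluations. Each execution of Step 3 uses no evaluations and at most $24nL$ projections onto $C$, and $J_m\le cL/d$. Step 4 uses at most $n+2$ evaluations and one new projection onto $C$. Summing over $m$ proves the lemma. □

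If the algorithm stops, it does so at a solution. From now on we consider infinite runs.

THEOREM 2.1. *Let $F$ be continuous and $S_D\neq\emptyset$. Then the sequence $\{x^i\}$ of Algorithm 2.1 converges to a point $\bar x\in S$, and the points $P_K[x^0]$, taken over the successive polyhedra $K$, have the same limit. If $S=S_D$, then $\bar x=P_S[x^0]$.*

*Proof.* The polyhedra decrease and contain $S_D$. Hence $\operatorname{dist}(x^0,K)$ increases to a limit $\Delta\le\operatorname{dist}(x^0,S_D)$. If $K'$ comes after $K$, then Lemma 2.1(1) gives

$$\|P_{K'}[x^0]-P_K[x^0]\|^2\le\Delta^2-\operatorname{dist}(x^0,K)^2.$$

So these projections converge to a point $\bar x$. This point lies in every $K$, and $\|\bar x-x^0\|=\Delta$.

Suppose that $p^i$ is returned by a call that started with the polyhedron $K$. Then $p^i\in K$, and (2.2) with Lemma 2.1(1) yields

$$\|p^i-P_K[x^0]\|^2\le(\Delta+\kappa)^2-\operatorname{dist}(x^0,K)^2.$$

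The right-hand side tends to zero as $i\to\infty$. In the other iterations, $p^i$ is itself one of the projections. Thus $p^i\to\bar x$ and $x^i\to P_C[\bar x]$.

If infinitely many calls return a point, then along the corresponding iterations $\|p^i-x^{i+1}\|\le\varepsilon^4$ and $\|r(x^{i+1})\|\le2\varepsilon$, with $\varepsilon\to0$. Hence $\bar x\in C$ and $r(\bar x)=0$.

Otherwise, $\bar x\in\Gamma(p^i)\cap H(z^i)$ for all large $i$. Passing to the limit in the first inclusion gives $\|\bar x-P_C[\bar x]\|^2\le0$, so $\bar x\in C$. The second inclusion and (2.3) give

$$\sigma\eta_i\|r(x^{i+1})\|^2\le\langle F(z^i),x^{i+1}-z^i\rangle\le\langle F(z^i),x^{i+1}-\bar x\rangle\to0,$$

because $\{z^i\}$ is bounded. We finish as in [14]. If $r(\bar x)\neq0$, then $\eta_i\to0$, so (2.3) fails at $\eta=\eta_i/\gamma$ for all large $i$. In the limit, $\langle F(\bar x),r(\bar x)\rangle\le\sigma\|r(\bar x)\|^2$, contrary to Lemma 2.1(2).

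In both cases $x^i\to\bar x\in S$. The last assertion follows from $\|\bar x-x^0\|\le\operatorname{dist}(x^0,S_D)$. □

We now show that sufficient smoothness makes the search succeed.

LEMMA 2.3. *In the setting of Theorem 2.1, fix $d\in\{1,2,4,\dots\}$. Suppose that $F$ is of class $C^{2d_n}$ on a neighborhood of the closed ball with center $\bar x$ and radius $1/d$. Then, for all large $i$, a call with parameter $d$ in iteration $i$ returns a point.*

*Proof.* The constants in this proof, including those implied by $O(\cdot)$, are independent of $i$. We take $i$ large, so that $\varepsilon$ is small.

*The models are accurate.* The initial set $\Omega$ lies within distance $1/d$ of $y$. Moreover, $y\to\bar x$ and $\tau_n\to0$. Hence all boxes $Q$ lie in one closed ball on which the derivatives of $F$ of order at most $2d_n$ are bounded. In particular, $F$ is bounded and Lipschitz continuous there.

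Let $I_j$ denote interpolation in the variable $t_j$. Its operator norm for the supremum norm depends only on $k_j$. For each component $f$ of $F$, the one-dimensional remainder formula gives

$$\sup_Q|f-I_jf|\le\frac{(6h_j)^{k_j}}{k_j!}\sup_Q\Big|\frac{\partial^{k_j}f}{\partial t_j^{k_j}}\Big|=O(\varepsilon^4),$$

because $h_j^{k_j}=\varepsilon^4$ for every $j$. Since $f-I_1\cdots I_nf=\sum_jI_1\cdots I_{j-1}(f-I_jf)$, we obtain

$$\sup_Q\|G-F\|=O(\varepsilon^4). \tag{2.4}$$

Points of $Z$ have $|t_j|\le\tau_j$ for $j\le m$ and $t_j=0$ for $j>m$. As $h_j\ge\varepsilon^2$, the box $Q$ contains all points within distance $2\varepsilon^2$ of $Z$. So (2.4) applies at $u$ in cases (b) and (c), and at $z$ in case (c).

*Step 3 empties every slice.* A cut of type (b) empties $Z$ at once, since $\operatorname{diam}Z\le\sqrt n\,\tau_n<\kappa$. A halfspace of type (a) is at distance more than $\varepsilon^4$ from $p$. In case (c), (2.4) and Lipschitz continuity give $\|G(z)-G(u)\|=O(\varepsilon^2)$ and $\|G(z)\|=O(1)$. By Lemma 2.1(2),

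$$\begin{aligned}\langle G(z),p-z\rangle&=\langle G(z),p-u\rangle+\varepsilon^2\langle G(z),g\rangle/\|g\|\\&\ge-O(\varepsilon^4)+\varepsilon^2\big(\|g\|-O(\varepsilon^2)\big)\ \ge\ \varepsilon^3-O(\varepsilon^4).\end{aligned}$$

Thus a halfspace of type (c) is also at distance more than $\varepsilon^4$ from $p$.

Since $\varepsilon^4>2\sqrt n\,\varepsilon^5$, a cut of type (a) or (c) removes the centroid $q$ from $Z+\varepsilon^5E$. The volume of this set is initially at most $4^n$, and it is at least $(2\varepsilon^5)^n$ while $Z\ne\emptyset$. If $Z$ survives $J$ cuts, then $(2\varepsilon^5)^n\le(2/3)^J4^n$, which forces $J<2n(1+5L)\le12nL$. Hence the call reaches Step 4.

*The test (2.2) is passed.* Let $K'$ be the updated polyhedron and $y'=P_{K'}[x^0]$. By Theorem 2.1, both $y$ and $y'$ tend to $\bar x$, so $y'$ belongs to the initial set $\Omega$. It satisfies all cuts of type (a). For a selected cut of type (c) we have $y'\in H(z)$ and $\|y'-z\|\le3$, so

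$$\langle G(z),y'-z\rangle\le3\|G(z)-F(z)\|\le\varepsilon^3/2.$$

Thus $y'$ satisfies the selected cuts as well. By the way they were selected, $y'$ must violate a cut of type (b). In particular, a candidate exists. If $p'$ and $\nu$ define the violated cut, then

$$\operatorname{dist}(x^0,K')\ge\langle\nu,y'-x^0\rangle>\|p'-x^0\|-\kappa.$$

The nearest candidate $p$ therefore satisfies the second inequality in (2.2). Finally, let $u$, $g$, and $G$ be as they were when $p$ was recorded. Nonexpansiveness of $P_C$ gives $\|r(u)\|\le\|g\|+\|F(u)-G(u)\|\le2\varepsilon$. □

Our main result follows.

THEOREM 2.2. *Let $F$ be continuous, let $S_D\neq\emptyset$, and let $\bar x\in S$ be the limit of the iterates of Algorithm 2.1.*

1. *If $F$ is of class $C^\infty$ on a neighborhood of $\bar x$, then*
$$\lim_{N\to\infty}\|r(x[N])\|^{1/N}=0.$$
2. *If $F$ is of class $C^s$ on $\Re^n$ for an integer $s\ge2$, then*
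$$\limsup_{N\to\infty}\|r(x[N])\|^{1/N}\le2^{-a_ns^\alpha},\qquad\alpha=1/2^{\,n-1},$$
*where $a_n>0$ depends only on $n$.*

*In both cases, as $t\to0$, an iterate with residual at most $t$ is obtained after $O(\log^2(1/t))$ projections onto $C$.*

*Proof.* Let $d$ satisfy the hypothesis of Lemma 2.3. For all large $i$, iteration $i$ ends with a successful call whose parameter is at least $d$. Hence

$$\|r(x^{i+1})\|\le2\cdot2^{-2^i}. \tag{2.5}$$

By Lemma 2.2, this iteration uses at most
$$c_n2^i\Big(\frac1d+\frac1{2d}+\cdots\Big)=\frac{2c_n2^i}{d}$$
evaluations, failed calls included. Iterations $0,\dots,i$ thus use at most $N_0+4c_n2^i/d$ evaluations, with $N_0$ independent of $i$.

If $x[N]=x^i$, then iteration $i$ is not finished after $N$ evaluations, so $N\le N_0+4c_n2^i/d$. For large $N$, (2.5) now gives

$$\|r(x[N])\|\le2\cdot2^{-2^{i-1}}\le2\cdot2^{-d(N-N_0)/(8c_n)}.$$

Therefore $\varrho\le2^{-d/(8c_n)}$.

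In case 1, every sufficiently large power of two is an admissible $d$, so $\varrho=0$. In case 2, take the largest power of two with $2d^{2^{n-1}}\le s$. Then $2d>(s/2)^\alpha\ge s^\alpha/2$, and the assertion holds with $a_n=1/(32c_n)$.

Finally, by Lemma 2.2, iterations $0,\dots,i$ use $O(4^i)$ projections onto $C$. Together with (2.5), this proves the last statement. □

## 3. Lower bounds.

In this section $C=\Re^n$, so $r=F$. By a *deterministic method* we mean any rule that generates evaluation points $a^1,a^2,\dots$ and approximations $x[1],x[2],\dots$, where $a^1$ is fixed, and $a^{N+1}$ and $x[N]$ are determined by $F(a^1),\dots,F(a^N)$. A method that stops is regarded as repeating its last points. The functions we construct satisfy

$$\langle F(x),x-x^*\rangle>0\quad\text{for all } x\ne x^* \tag{3.1}$$

for some $x^*$. Then $S=S_D=\{x^*\}$, so they meet the assumptions of [14].

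We use a resisting oracle, as in [10]. It repeatedly modifies the function without changing the values already reported. Recent points are protected by polynomial factors in few variables, and older points are merged in batches into factors in more variables. The merging schedule resembles the one used for data structures in [3].

In this section a box is a product of nondegenerate compact intervals. A map $\Phi$ is *directed to* a box $Q$ if $\langle\Phi(x),x-y\rangle\ge0$ for all $x\in\Re^n$ and $y\in Q$. We write $\|\cdot\|_{s,R}$ for the $C^s$ norm on the ball of radius $R$ about the origin.

LEMMA 3.1. *For each integer $s\ge2$ there are a positive integer $T$ and a number $\lambda$ with $1\le\lambda\le c_n's^\alpha\log s$, where $c'_n$ depends only on $n$, such that the following holds. Let $Q_0\subset E$ be a box, let $R>0$, and let $M$ be a positive multiple of $T$. To every list $w^1,\dots,w^M\in\Re^n$ one can assign a $C^\infty$ map $\Phi:\Re^n\to\Re^n$ and a box $Q\subset Q_0$ with $\operatorname{diam}Q\le\frac12\operatorname{diam}Q_0$ so that*

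1. *$\Phi(w^k)$ does not depend on $w^{k+1},\dots,w^M$;*
2. *$\Phi$ is directed to $Q$, and $\langle\Phi(w^k),w^k-y\rangle\ge4^{-n}/2$ for all $k$ and all $y\in Q$;*
3. *$\|\Phi\|_{s,R}\le A\,2^{\lambda M}$, where $A$ depends only on $n,s,R,Q_0$.*

*Proof.* Put

$$d=\lceil s^\alpha\rceil\ge2,\qquad d_j=d^{2^{j-1}},\qquad T_m=d_1\cdots d_m=d_{m+1}/d,\qquad\beta=4n(n+1)d_n^2.$$

Thus $T_0=1$ and $d_n\ge s$. We take $T=T_{n-1}$. For a box $B$, let $\hat B$ be its dilation about its center by the factor $n+1$. Note that $B'\subset B$ implies $\hat B'\subset\hat B$.

*Functions vanishing on the list.* We maintain a box $B$, initially $Q_0$, and functions $f_1,\dots,f_n$, initially equal to 1, with $1/2\le f_m\le1$ on $\hat B$. On reading $w^k$, we renew in turn each $f_m$ for which $T_{m-1}$ divides $k$. All choices are made by a fixed rule that uses only $w^1,\dots,w^k$.

To renew $f_m$ with $m<n$, choose a nonzero polynomial in $x_1,\dots,x_m$, of degree less than $d_j$ in $x_j$, that vanishes at the points $w^l$ with $T_m\lfloor k/T_m\rfloor<l\le k$. It exists because these are fewer than $T_m$ linear conditions on a space of dimension $T_m$. Scale it so that $\max_B|f_m|=\max_Bf_m=1$.

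Use coordinates in which $B=[-1,1]^n$. By Markov's inequality for polynomials, the partial derivatives of $f_m$ are bounded by $d_n^2$ on $B$. Hence $1/2\le f_m\le1$ on a product of $m$ subintervals of $[-1,1]$, each of length $1/(2nd_n^2)$, that contains a maximizer. Shrink these intervals about their centers by the factor $n+1$, and take them as the first $m$ sides of the new $B$. Each of these sides has been divided by $\beta$. The other sides are unchanged.

To renew $f_n$, we construct a function of $x_n$ that equals 1 on the new $\hat B$ and vanishes at $w^1,\dots,w^k$. By these properties of the previous $f_n$, at most $T$ of the numbers $w_n^1,\dots,w_n^k$ lie in the last side of $B$. Let $\rho$ be the half-length of this side. Since $T+1\le d_n$, the side contains an open interval of half-length $\rho/d_n$ free of these numbers. Let $e$ be its center. Take $[e-\rho/\beta,e+\rho/\beta]$ as the new last side, and put

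$$f_n(x)=\chi\Big(\frac{\beta(x_n-e)}{(n+1)\rho}\Big),$$

where $\chi:\Re\to[0,1]$ is a fixed smooth function equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. This function has the required properties because $2(n+1)/\beta\le1/d_n$.

Let $Q_k$ be the box and $q_k$ the product $f_1\cdots f_n$ after step $k$, with $q_0=1$. Write $k_m=T_m\lfloor k/T_m\rfloor$. After step $k$, the factor $f_m$ with $m<n$ vanishes at $w^l$ for $k_m<l\le k_{m-1}$, and $f_n$ does so for $l\le k_{n-1}$. Since $k_0=k$,

$$q_k(w^l)=0\quad\text{for } l\le k,\qquad 2^{-n}\le q_k\le1\quad\text{on }\hat Q_k. \tag{3.2}$$

*The map $\Phi$.* If $Q_k$ has center $e$ and half-lengths $\rho_j$, let $V_k(x)$ be the vector with components $(x_j-e_j)/\rho_j^2$. With $\xi_j=(x_j-e_j)/\rho_j$, every $y\in Q_k$ satisfies

$$\langle V_k(x),x-y\rangle\ge\sum_j(\xi_j^2-|\xi_j|)\ge\begin{cases}-n/4&\text{for all } x,\\ 1&\text{for } x\notin\hat Q_k.\end{cases} \tag{3.3}$$

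Let $\theta$ be the final function $f_n$. As $T$ divides $M$, it equals 1 on $\hat Q_M$ and vanishes on the whole list. Put $\mu=n4^n$, $Q=Q_M$, and

$$\Phi=(1-\theta)\sum_{l=0}^{M-1}\mu^lq_l^2\,V_{l+1}.$$

Every side has been divided by $\beta$ at least once, which gives the bound on the diameter. By (3.2),
$$\Phi(w^k)=\sum_{l<k}\mu^lq_l(w^k)^2V_{l+1}(w^k),$$
and assertion 1 follows.

For assertion 2, note that $\Phi=0$ on $\hat Q_M$. Let $x\notin\hat Q_M$ and $y\in Q$, and let $k\ge0$ be the least index with $x\notin\hat Q_{k+1}$. By (3.3), the terms with $l>k$ contribute nonnegatively to $\langle\Phi(x),x-y\rangle$. For $l\le k$ we have $2^{-n}\le q_l(x)\le1$. Therefore

$$\langle\Phi(x),x-y\rangle\ge(1-\theta(x))\Big(4^{-n}\mu^k-\frac n4\sum_{l<k}\mu^l\Big)\ge(1-\theta(x))\,\frac{4^{-n}}2.$$

Since $\theta(w^l)=0$ for every $l$, this proves assertion 2.

*The norm of $\Phi$.* Constants in $O(\cdot)$ now depend only on $n,s,R,Q_0$. Side $j$ is shortened only when some $f_m$ with $m\ge j$ is renewed. This happens at most $nM/T_{j-1}=ndM/d_j$ times. Thus every half-length $\rho_j$ that occurs satisfies $\rho_j\le1$ and

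$$\rho_j^{-d_j}=O(\beta^{ndM}).$$

A polynomial factor is bounded by 1 on the box used to scale it, so its coefficients in the normalized variables $\xi_j$ of that box are $O(1)$. Its norm $\|\cdot\|_{s,R}$ is therefore $O(\prod_j\rho_j^{-d_j})$. The norms of $f_n$ and $1-\theta$ are $O(\rho_n^{-s})$, and that of $V_k$ is $O(\max_j\rho_j^{-2})$. Since $s\le d_n$ and $2\le d_j$, all these norms are $O(\beta^{n^2dM})$.

Each term of $\Phi$ is $\mu^l$ times a product of $2n+2$ such factors. Hence assertion 3 holds with

$$\lambda=1+\log\mu+(2n+2)n^2d\log\beta.$$

As $d\le2s^\alpha$, this is at most $c_n's^\alpha\log s$. □

Applying the lemma repeatedly yields a single problem on which a given method is slow infinitely often.

THEOREM 3.1. *There is a constant $b_n$, depending only on $n$, such that the following hold for $C=\Re^n$ and every deterministic method.*

1. *For every integer $s\ge2$ there is an $F\in C^s$ satisfying (3.1) for which*
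$$\limsup_{N\to\infty}\|r(x[N])\|^{1/N}\ge2^{-b_ns^\alpha\log s}.$$
2. *For every sequence $\omega_N\to\infty$ there is an $F\in C^\infty$ satisfying (3.1) for which $\|r(x[N])\|\ge2^{-\omega_NN}$ for infinitely many $N$.*

*Proof.* Consider the sequence $a^1,x[1],a^2,x[2],\dots$. Each of its points is determined by the values of $F$ at the preceding ones. We generate this sequence and $F$ together, in rounds.

For a box $Q$, let $\Psi_Q(x)=(\psi_1(x_1),\dots,\psi_n(x_n))$, where $\psi_j$ is smooth, nondecreasing, and zero exactly on side $j$ of $Q$. This map is directed to $Q$, with strict inequality for $x\notin Q$.

At the start of round $t=1,2,\dots$ we have a smooth map $\tilde F$, a box $Q$, and the finite set $X$ of points generated so far. The map $\tilde F$ is a sum of maps directed to $Q$, and

$$\langle\tilde F(w),w-y\rangle>0\quad\text{for all } w\in X,\ y\in Q. \tag{3.4}$$

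Initially $Q=E$, $\tilde F=\Psi_E$, and $X=\emptyset$. For assertion 1 we keep $s$ fixed. For assertion 2 we use $s=t+1$ in round $t$.

Let $\zeta(x)=\prod_{w\in X}\|x-w\|^2$. First add to $\tilde F$ a positive multiple of $\zeta\Psi_Q$ whose norm $\|\cdot\|_{s,t}$ is at most $2^{-t}$. Next apply Lemma 3.1 with $Q_0=Q$, $R=t$, and a multiple $M$ of $2T$ to be specified below. By Lemma 3.1(3), there is $\eta_0>0$, independent of $M$ and of the list, such that $\eta=\eta_02^{-\lambda M}$ gives $\|\eta\zeta\Phi\|_{s,t}\le2^{-t}$.

Generate the next $M$ points $w^1,\dots,w^M$ of the sequence by reporting the values of $\tilde F+\eta\zeta\Phi$. This is possible by Lemma 3.1(1). Then replace $\tilde F$ by that map, and $Q$ by the box from the lemma. Lemma 3.1(2) shows that (3.4) is preserved.

Let $F$ be the limit of the maps $\tilde F$. The norm bounds show that $F\in C^s$ in the first case and $F\in C^\infty$ in the second. Terms added in a round vanish at all points of earlier rounds, so the generated sequence is the one the method produces on $F$.

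The boxes shrink to a point $x^*$, and every term of $F$ contributes nonnegatively to $\langle F(x),x-x^*\rangle$. A point $x\ne x^*$ lies outside $Q$ at the start of some round. If $x\in X$ at that time, (3.4) gives a positive contribution. If not, the term $\zeta\Psi_Q$ does. This proves (3.1).

It remains to choose $M$. By (3.4), compactness of $Q$, and the presence of the term $\Psi_E$, there are $b>0$ and an open set $U\supset X$ such that, at the start of the round,

$$\langle\tilde F(x),x-y\rangle\ge b\|x-y\|>0\quad\text{for } y\in Q,\ \text{ whenever } x\in U\text{ or } x\notin2E.$$

On $2E\setminus U$ we have $\zeta\ge b'$ for some $b'>0$, and $\|x-x^*\|\le3\sqrt n$. Neither $b$ nor $b'$ depends on $M$.

Since all rounds have even length, the last point of the round is $w=x[N]$ for some $N\ge M/2$. Using Lemma 3.1(2) when $w\in2E\setminus U$, we obtain

$$\|F(w)\|\ge\frac{\langle F(w),w-x^*\rangle}{\|w-x^*\|}\ge\min\Big\{b,\ \frac{\eta\, b'4^{-n}}{6\sqrt n}\Big\}\ge b''\,2^{-2\lambda N},$$

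with $b''>0$ independent of $M$. Choose $M$ so large that $b''\ge2^{-\lambda N}$ and, for assertion 2, also $\omega_N\ge3\lambda$. Then $\|r(x[N])\|\ge2^{-3\lambda N}$ at the end of every round. Both assertions follow, with $b_n=3c_n'$. □

## 4. Concluding remarks.

The global convergence proved in [14] is compatible with a superlinear rate for the residual, assuming only a Minty solution and infinite differentiability near the limit. For deterministic methods based on function values, Theorem 3.1 shows that $C^\infty$ cannot be replaced by any $C^s$, and that no particular superlinear rate holds for all such problems. On $C^s$ problems with a Minty solution, the best guaranteed number of bits per evaluation lies between $a_ns^\alpha$ and $b_ns^\alpha\log s$.

These results are asymptotic, and the algorithm is not proposed as a practical solver. Its constants grow exponentially with $n$, and it computes centroids and widths of polytopes. When the regularity assumptions of [13, 15, 17] hold, Newton-type methods remain preferable. We have not determined whether the factor $\log s$ can be removed. The functions in section 3 need not be monotone, so it is also open whether monotonicity allows a larger exponent than $\alpha$.
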